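# The Exact Power of Snapshots in Variance-Reduced Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRPG lowers the variance of policy gradient by re-evaluating each trajectory at a snapshot policy. Its best known guarantee is $O(\epsilon^{-10/3})$ trajectories for gradient norm $\epsilon$, between the $\epsilon^{-4}$ of REINFORCE and the $\epsilon^{-3}$ of recursive estimators. We show that both gaps are real. Under the assumptions of SVRPG, the minimax number of trajectories for first-order methods with $S$ snapshots and an arbitrary update rule is

$$\Theta\!\left(\frac{\epsilon^{-4}}{(1+\epsilon S)^2}\right),\qquad 0\le S\le \epsilon^{-3/2}.$$

Consequently: I) no purely on-policy first-order method improves on REINFORCE; II) no method that pays for a full batch at each snapshot improves on $\epsilon^{-10/3}$; and III) order $\epsilon^{-3/2}$ snapshots are necessary and sufficient for the rate $\epsilon^{-3}$. We also determine the trade-off when the objective has a Lipschitz $p$-th derivative, where the exponent for full-batch snapshots becomes $3+1/(3p)$. The bounds match up to constants when the returned policy may not be much worse than the initial one, and up to logarithms without this requirement.

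## 1 Introduction

A reinforcement learning agent pays for its data by interacting with the environment. Policy gradient methods need much of this interaction because their gradient estimates are noisy. Papini et al. (2018) proposed Stochastic Variance-Reduced Policy Gradient (SVRPG) to lower the cost. The algorithm estimates the gradient accurately at an occasional *snapshot* policy. Between snapshots, it estimates only the change in the gradient, using importance weights.

Xu et al. (2019) proved that SVRPG reaches gradient norm $\epsilon$ with $O(\epsilon^{-10/3})$ trajectories. REINFORCE uses $O(\epsilon^{-4})$ (Yuan et al., 2022). Recursive estimators, which turn every iterate into a snapshot, use $O(\epsilon^{-3})$ (Xu et al., 2020).

These upper bounds leave two questions open. The first is whether the importance-weighted correction is needed at all. The known $\epsilon^{-4}$ lower bounds for general algorithms use noise that the assumptions of SVRPG forbid, so a better on-policy method might do as well without it. The second is whether snapshots are inherently weaker than recursion. A sharper analysis might close that gap, as might the adaptive step sizes, epoch lengths, baselines and natural gradients suggested by Papini et al.

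We answer both questions by determining how many trajectories a given number of snapshots can save. The lower bound allows unlimited memory and computation, and it holds even if the exact gradient is supplied at each snapshot.

Section 2 gives the background. Section 3 defines the class of methods and an algorithm that is optimal within it. Section 4 states the bounds, Section 5 explains the construction and its scope, and Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Policy Gradient

We consider an episodic Markov Decision Process (MDP) with horizon $H$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$. A trajectory $\tau$ has density $p(\tau|\theta)$ and return $\mathcal R(\tau)$, normalized to $[0,1]$. The performance is $J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}[\mathcal R(\tau)]$. The REINFORCE estimator of $\nabla J(\theta)$ is

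$$g(\tau|\theta)=\mathcal R(\tau)\sum_{t=0}^{H-1}\nabla\log\pi_\theta(a_t|s_t).$$

Norms are Euclidean or operator norms. Given the initial parameter $\theta_0$, we call $\theta$ an **$\epsilon$-solution** if

$$\|\nabla J(\theta)\|\le\epsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0)-\tfrac1{20}. \tag{1}$$

The second condition excludes flat regions of much lower performance. Theorem 4.6 removes it. Papini et al. measure the squared gradient norm, so their $\epsilon$ is our $\epsilon^2$.

### 2.2 Stochastic Variance-Reduced Policy Gradient

For a snapshot $\tilde\theta$ and $\tau\sim p(\cdot|\theta)$, define the importance weight and the correction

$$\omega(\tau|\theta,\tilde\theta)=\frac{p(\tau|\tilde\theta)}{p(\tau|\theta)},\qquad g^\Delta(\tau|\theta,\tilde\theta)=g(\tau|\theta)-\omega(\tau|\theta,\tilde\theta)\,g(\tau|\tilde\theta).$$

SVRPG estimates $\nabla J(\tilde\theta)$ by an average $\mu$ over $N$ trajectories. For the rest of the epoch, it ascends along $\mu$ plus a mini-batch average of corrections. The guarantees of Papini et al. (2018) and Xu et al. (2019) require $N=\Omega(\epsilon^{-2})$. We call a batch of this size *full*.

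## 3 Snapshots in Reinforcement Learning

We restrict only the parameters at which a trajectory may be evaluated.

**Definition 3.1.** A *method with $n$ trajectories and $S$ snapshots* is a randomized algorithm that interleaves the following operations adaptively and then returns a parameter.

- **Episode** (at most $n$ times). It chooses $\theta$ and runs $\pi_\theta$ or a snapshot policy. It observes the states, actions and rewards, together with $\log\pi_\theta(a_t|s_t)$ and $\nabla\log\pi_\theta(a_t|s_t)$ along the trajectory.
- **Snapshot** (at most $S$ times). It chooses $\tilde\theta$. It then obtains the same quantities at $\tilde\theta$ for every trajectory, past and future.

The method has no other access to the policy class.

On-policy first-order methods have $S=0$. SVRPG has one snapshot per epoch. This remains so with ADAM, adaptive epoch lengths and batch sizes, self-normalized weights, critics, or preconditioning by an empirical Fisher matrix. The definition also allows all past snapshots to serve as control variates at once.

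Algorithm 1 attains the optimal trade-off. It uses the SVRPG estimator between snapshots, and it obtains most snapshot gradients by correcting the previous one. To exploit smoothness of order $p$, let $P_0,\dots,P_{p-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,p-1$, and put

$$\beta_k=P_k(0)-(1-\beta)P_k(-\beta).$$

For $p=1$ this gives ordinary momentum, with $\beta_0=\beta$.

> **Algorithm 1 (SVRPG with chained snapshots).**
> **Input:** iterations $T$, epoch size $m$, refresh period $q$, batch sizes $N,B$, step size $\alpha$, momentum $\beta$.
>
> For $t=0,\dots,T-1$, with $s=\lfloor t/m\rfloor$:
>
> 1. If $m$ divides $t$, take the snapshot $\tilde\theta_s=\theta_t$ and sample from it as follows.
>    - If $q$ divides $s$, let $\mu_s$ be the average of $g(\tau|\tilde\theta_s)$ over $N$ trajectories.
>    - Otherwise, let $\mu_s$ be $\mu_{s-1}$ plus the average of $g^\Delta(\tau|\tilde\theta_s,\tilde\theta_{s-1})$ over $B$ trajectories.
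> 2. If $t=0$, set $v_0=\mu_0$. Otherwise, for $0\le k<p$, sample $\tau_k$ at $z_k=\theta_t+k(\theta_t-\theta_{t-1})/\beta$, and set
> $$v_t=(1-\beta)v_{t-1}+\sum_{k}\beta_k\big[\mu_s+g^\Delta(\tau_k|z_k,\tilde\theta_s)\big].$$
> 3. Set $\theta_{t+1}=\theta_t+\alpha v_t/\|v_t\|$, using any unit direction if $v_t=0$.
>
> **Return** $\theta_t$ for $t$ uniform in $\{0,\dots,T-1\}$.

## 4 Convergence Guarantees and Lower Bounds

Fix an integer $p\ge1$ and constants $H,G,F,V,W,L_p\ge1$. The first two assumptions are those of Papini et al., with derivatives bounded in norm instead of coordinatewise.

**Assumption 4.1 (On policy derivatives).** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$.

**Assumption 4.2 (On variances).** For all $\theta,\tilde\theta$ and $\tau\sim p(\cdot|\theta)$, we have $\operatorname{Var}[g(\tau|\theta)]\le V$ and $\operatorname{Var}[\omega(\tau|\theta,\tilde\theta)]\le W$.

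**Assumption 4.3 (On the objective).** The $p$-th derivative of $J$ is $L_p$-Lipschitz.

For $p=1$, Assumption 4.1 already implies Assumption 4.3 with a suitable $L_1$.

**Theorem 4.4 (Trajectories versus snapshots).** Let $\epsilon$ be sufficiently small and $0\le S\le\epsilon^{-1-1/(2p)}$. Put

$$n^*=\frac{\epsilon^{-3-1/p}}{(1+\epsilon S)^2}.$$

**(a)** There is a method with $O(n^*)$ trajectories and $S$ snapshots that returns an $\epsilon$-solution with probability at least $2/3$ under Assumptions 4.1 and 4.3. The hidden constant does not depend on $d$.

**(b)** Every method with $S$ snapshots that has this success probability on all problems satisfying Assumptions 4.1–4.3 needs $\Omega(n^*)$ trajectories. This holds already for finite MDPs with two actions, $H=G=F=V=W=L_p=1$ and $d=O(\log^2(1/\epsilon))$. It holds even if each snapshot also reveals $J(\tilde\theta)$ and $\nabla J(\tilde\theta)$ exactly.

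**Corollary 4.5 (Full-batch snapshots).** Fix $c_0>0$. Among methods that spend at least $c_0\epsilon^{-2}$ trajectories per snapshot, the minimax number of trajectories for an $\epsilon$-solution is

$$\Theta\big(\epsilon^{-3-1/(3p)}\big).$$

In particular, it is $\Theta(\epsilon^{-10/3})$ under the assumptions of SVRPG.

**Theorem 4.6 (Stationarity alone).** If success means only $\|\nabla J(\theta)\|\le\epsilon$, with $\theta$ anywhere in $\mathbb R^d$, the lower bounds above hold after division by $\log^6(1/\epsilon)$.

For $p=1$, the three familiar rates are points of one curve.

| Snapshots | Minimax trajectories | Rate attained by |
|---|---|---|
| $0\le S\le\epsilon^{-1}$ | $\Theta(\epsilon^{-4})$ | REINFORCE |
| $S=\epsilon^{-4/3}$ | $\Theta(\epsilon^{-10/3})$ | SVRPG |
| $S=\epsilon^{-3/2}$ | $\Theta(\epsilon^{-3})$ | Algorithm 1 |

We draw three conclusions. I) On one and the same problem class, SVRPG is polynomially faster than every on-policy first-order method. II) While snapshots use full batches, none of the modifications listed in Section 3 improves its exponent. III) The rate $\epsilon^{-3}$ needs order $\epsilon^{-3/2}$ snapshots, fewer than the $\epsilon^{-2}$ used by standard recursive methods.

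Additional smoothness does help. If $J$ has a Lipschitz Hessian, the SVRPG estimator with full batches attains $\epsilon^{-19/6}$, and this exponent is optimal.

## 5 Remarks on the Lower Bound

### 5.1 The Construction

Standard hard instances reveal one new direction at a time, with noise concentrated on the next direction. For $p=1$, that direction changes after a step of length about $\epsilon$. Assumption 4.1 does not allow large noise to turn so quickly.

We instead reuse the same few directions, so that the noise can stay in place. The parameters form the registers of a counter. Completing the lower registers reveals the key of the next register, and entering that key starts a new instance on the lower ones. The path to a stationary point consists of about $\epsilon^{-1-1/p}$ elementary *links*.

We group the links into about $1/(\epsilon r)$ *cells*, each with independent gradient noise of size $r$. Passing between cells takes a step of length $r$, so Assumption 4.1 holds. A snapshot can cancel the noise of only one cell. In a cell without a snapshot, each link costs about $r^2/\epsilon^2$ trajectories. Taking $r\asymp1/(1+\epsilon S)$ gives $n^*$.

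### 5.2 Supervised Learning

The proof also applies to stochastic optimization with individually Lipschitz and smooth losses, where a query returns the value and gradient of a sampled loss. Take as loss the negative of the function $f$ in (6), with $\operatorname{sat}$ replaced by the identity. The objective need not be bounded in this setting, so neither the second condition in (1) nor a logarithmic loss is needed.

In particular, one query per sample requires $\Omega(\epsilon^{-4})$ samples. For this oracle, that answers the question of Arjevani et al. (2023) on whether $\epsilon^{-3}$ is attainable with single queries.

### 5.3 Scope

Theorem 4.4(b) concerns how a method accesses the policy. It does not cover Hessians of the log-policy, which give $O(\epsilon^{-3})$ without snapshots (Shen et al., 2019). Corollary 4.5 needs its batch-size condition, since Algorithm 1 does better with cheap snapshots.

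The hard policy class is built for the purpose, and particular classes may be easier. For $p\ge2$, the additional smoothness is imposed on $J$ only, and the lower bound is not claimed for policies with bounded higher derivatives.

## 6 Related Work

The $\epsilon^{-10/3}$ upper bound is due to Lei et al. (2017) in stochastic optimization and to Xu et al. (2019) for SVRPG. Recursive estimators originate with Nguyen et al. (2017) and Fang et al. (2018). Montenegro et al. (2026) obtain faster rates by re-evaluating stored trajectories at every iterate. In our terms, this also makes every iterate a snapshot.

The closest lower bounds are those of Arjevani et al. (2023), transferred to policy optimization by Paczolay et al. (2024). They give $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-square smoothness. The two rates concern different problem classes, and neither bound distinguishes snapshots from recursion. The model of Paczolay et al. also hides states and actions and permits parameter-dependent rewards. Drori and Shamir (2020) prove an $\epsilon^{-4}$ bound for SGD itself. Cesani et al. (2026) obtain minimax rates for global convergence under gradient domination. We know of no earlier lower bound in terms of the number of snapshots.

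The ingredients of Algorithm 1 are known. Normalized momentum for $p=1,2$ is due to Cutkosky and Mehta (2020), and Fatkhullin et al. (2023) applied it to policy gradient. Extrapolation of higher order, with the snapshot-free exponent $3+1/p$, is due to He (2024). Nested reference points appear in Zhou et al. (2018). We combine these to meet the lower bound for each $S$.

Our construction draws on hidden-path arguments for local search (Aldous, 1983) and for stationary points (Carmon et al., 2020; Bubeck and Mikulincer, 2020). Its reuse of registers resembles the pebbling construction of Hubáček and Yogev (2017). Periodic extension, which we use for Theorem 4.6, was used in two dimensions by Hollender and Zampetakis (2023).

## 7 Conclusion

We have determined the trade-off between trajectories and snapshots, from purely on-policy methods down to the rate $\epsilon^{-3}$. Some off-policy evaluation is necessary for a first-order method to beat REINFORCE, and SVRPG has the best exponent available to full-batch snapshots. The trade-off for specific policy classes remains open, as does its analogue for small finite datasets, where samples repeat.

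## A Policy Gradient Estimators

**Lemma A.1.** Let $L=HF+2H^2G^2$. Under Assumption 4.1, $\|g\|\le HG$ and $J$ is $L$-smooth. For $\tau\sim p(\cdot|\theta)$,

$$\mathbb E\,g^\Delta(\tau|\theta,\tilde\theta)=\nabla J(\theta)-\nabla J(\tilde\theta).$$

If $\|\theta-\tilde\theta\|\le1/(HG)$, then $\|g^\Delta(\tau|\theta,\tilde\theta)\|\le L\|\theta-\tilde\theta\|$.

*Proof.* The gradient and Hessian of $\log p(\tau|\theta)$ have norms at most $HG$ and $HF$. This bounds $g$ and gives $\|\nabla^2J\|\le H^2G^2+HF$. The expectation follows by change of measure.

With $x=\|\theta-\tilde\theta\|$, we have $|\log\omega|\le HGx\le1$, so $|\omega-1|\le2HGx$. Hence $\|g^\Delta\|\le HFx+2H^2G^2x$. ∎

## B Proof of the Upper Bounds

Here $C$ depends only on $p,H,G,F,L_p$. Let $\epsilon^{1/(2p)}\le r\le1/(2HG)$, and put $\bar\epsilon=\kappa\epsilon$ for a small constant $\kappa$. Choose

$$h=\bar\epsilon^{1/p},\qquad \beta=\bar\epsilon^2/r^2,\qquad \alpha=\beta h,\qquad m=\lfloor r/\alpha\rfloor,$$

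$$T=\lceil20/(\epsilon\alpha)\rceil,\qquad N=\lceil\bar\epsilon^{-2}\rceil,\qquad B=\lceil r\bar\epsilon^{-2}\rceil,\qquad 1\le q\le\lceil1/r\rceil.$$

For small $\epsilon$ we have $ph\le r$ and $\alpha\le\bar\epsilon$. The number of snapshots is $\lceil T/m\rceil\le50/(\epsilon r)$.

**Lemma B.1.** The error $e_t=v_t-\nabla J(\theta_t)$ satisfies $\mathbb E\|e_t\|\le C\bar\epsilon$.

*Proof.* Consecutive snapshots are at distance at most $r$. The errors added since the last full batch are martingale differences, so

$$\mathbb E\|\mu_s-\nabla J(\tilde\theta_s)\|^2\le \frac{H^2G^2}N+\frac{(q-1)L^2r^2}B\le C\bar\epsilon^2.$$

This also bounds $e_0$.

The weights satisfy $\sum_k\beta_k=\beta$ and $|\beta_k|\le C\beta$. For $t\ge1$, let $\Lambda(x)=\nabla J(\theta_t+x(\theta_t-\theta_{t-1})/\beta)$ and

$$b_t=\sum_k\beta_k\Lambda(k)+(1-\beta)\Lambda(-\beta)-\Lambda(0).$$

This expression vanishes when $\Lambda$ is replaced by a polynomial of degree less than $p$. The corresponding Taylor remainder of $\Lambda$ at zero is at most $L_p(h|x|)^p$. Hence $\|b_t\|\le C\beta h^p$. The update gives

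$$e_t=(1-\beta)e_{t-1}+\beta\big(\mu_s-\nabla J(\tilde\theta_s)\big)+b_t+\nu_t,$$

where $\nu_t$ is the weighted sum of the centered corrections. It is a martingale difference, and $\|\nu_t\|\le C\beta r$ because $\|z_k-\tilde\theta_s\|\le2r$. Unrolling the recursion yields

$$\mathbb E\|e_t\|\le C(\bar\epsilon+h^p+r\sqrt\beta)\le C\bar\epsilon.\qquad∎$$

**Proof of Theorem 4.4(a).** By smoothness,

$$J(\theta_{t+1})\ge J(\theta_t)+\alpha\|\nabla J(\theta_t)\|-2\alpha\|e_t\|-L\alpha^2/2.$$

Let $Y=\sum_t(2\alpha\|e_t\|+L\alpha^2/2)$. Lemma B.1 gives $\mathbb EY\le C\kappa$, which is at most $1/200$ for small $\kappa$. Since $J\in[0,1]$, the output $\theta$ satisfies

$$\mathbb E\|\nabla J(\theta)\|\le\frac{1+\mathbb EY}{\alpha T}\le\frac\epsilon{10},\qquad J(\theta)\ge J(\theta_0)-Y.$$

By Markov's inequality, it is an $\epsilon$-solution with probability at least $4/5$.

With $q=\lceil1/r\rceil$, the snapshot estimates cost $O(\epsilon^{-3})$ trajectories. The iterations cost at most $pT=O(r^2\epsilon^{-3-1/p})$, and this bound dominates because $r^2\ge\epsilon^{1/p}$. If $50/(\epsilon S)\le1/(2HG)$, take $r=50/(\epsilon S)$.

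Otherwise $\epsilon S=O(1)$, and we use no snapshots. Set $r=1$, compute $v_0$ from $N$ on-policy trajectories, and replace the bracket in Step 2 by $g(\tau_k|z_k)$. Since $\|g\|\le HG$, the same proof applies and gives $O(\epsilon^{-3-1/p})$ trajectories. ∎

**Proof of Corollary 4.5.** With $q=1$, and $N$ increased to $c_0\epsilon^{-2}$ if necessary, the cost is $O(r^2\epsilon^{-3-1/p}+\epsilon^{-3}/r)$. Take $r=\epsilon^{1/(3p)}$.

Conversely, a method with $n\le c_0\epsilon^{-3-1/(3p)}$ has at most $\epsilon^{-1-1/(3p)}$ snapshots. Theorem 4.4(b) then gives $n=\Omega(\epsilon^{-3-1/p+2/(3p)})$. ∎

## C Proof of the Lower Bound

From now on, $c,C>0$ depend only on $p$. The *jet* of a function at a point is its value together with its gradient.

### Definitions

**Gates.** Let $\psi$ be $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'(t)$ proportional to $(t(1-t))^{p+1}$ in between. Then $\psi\in C^{p+1}$. Since $\psi'$ increases on $[0,1/2]$, we have $\psi\le\psi'$ there. Put

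$$\psi_1(u)=\psi(16u-14),\qquad\psi_2(u)=\psi(4u-3),\qquad\psi_3(\varrho)=\psi\big((2\varrho-1)/6\big).$$

Let $k$ be a unit vector or zero. For a vector $x$, write $\varrho=\|x\|$ and $u=\langle x,k\rangle/\varrho$, with $u=0$ if $x=0$. Define

$$\begin{aligned}
\phi(x)&=1-\psi(\varrho-1),&\chi_k(x)&=\psi(\varrho-2)\,\psi_1(u),\\
\zeta_k(x)&=\psi(\varrho-1)\,\psi_1(u),&\gamma_k(x)&=\psi_3(\varrho)\,\psi_2(u).
\end{aligned}$$

These gates take values in $[0,1]$. Their derivatives up to order $p+1$ are bounded by $C$ in every dimension, and they vanish wherever the gate does. Also, $\phi\chi_k=0$ and $\phi+\zeta_k\le1$.

We say that $x$ *hits* $k$ if $u>3/4$. Otherwise $\chi_k(x)=\zeta_k(x)=\gamma_k(x)=0$.

**Registers.** Fix integers $a,b\ge1$. For $1\le j\le2(a+b)$, choose a set $\mathcal K_j$ of $2^{7pj}$ unit vectors in $\mathbb R^{d_j}$ with pairwise inner products below $1/8$. Normalized random sign vectors and Hoeffding's inequality allow $d_j\le Cj$. A vector hits at most one element of $\mathcal K_j$, because $\|k+k'\|<3/2$ for distinct elements.

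The variable $y$ has registers $y_j\in\mathbb R^{d_j}$. Put $x_j=y_j/\ell_j$, where

$$\ell_j=2^{j/3}\quad(j\le2a),\qquad \ell_j=2^{a+(j-2a)/3}\quad(j>2a).$$

Thus $2^{j/3}\le\ell_j\le2^{j/2}$ and $\sum_j\ell_j2^{-j/2}\le C$.

**Tree.** Leaves have height $0$, and we call the other vertices *nodes*. The root has height $2(a+b)$. A node of height $j$ has a left child of height $j-1$. Its right child has height $j-1$ if $j$ is odd, and is a leaf if $j$ is even. Each node $I$ of height $j$ has an independent uniform key $k_I\in\mathcal K_j$. We say that $y$ hits $I$ if $x_j$ hits $k_I$.

Nodes of height $1$ are *links*, nodes of height $2a$ are *cells*, and nodes of height at least $2a$ are *tall*. There are $2^b$ cells, each with $2^{a-1}$ links below it, and at most $3\cdot2^b$ tall nodes.

We order the nodes by $\prec$: first the left subtree, then the node, then the right subtree. The root is last.

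**Landscape.** Let $M_0=0$ and $A_j=M_{j-1}+4\ell_j$. Let $M_j=2M_{j-1}+5\ell_j$ for odd $j$, and $M_j=M_{j-1}+5\ell_j$ for even $j$.

At a leaf, set $\Phi_I=0$ and $\lambda_I=1$. At a node of height $j$, with key $k$ and children $I_0$ (left) and $I_1$ (right), set

$$\begin{aligned}
\Phi_I&=\phi\cdot\big[\Phi_{I_0}+\ell_j\lambda_{I_0}(2+\langle x_j,k\rangle)\big]+\chi_k\Phi_{I_1}+A_j\zeta_k+\ell_j\gamma_k,\\
\lambda_I&=\chi_k\lambda_{I_1},
\end{aligned}\tag{2}$$

with all gates evaluated at $x_j$. These functions depend only on $y_1,\dots,y_j$. Write $\Phi=\Phi_{\rm root}$. For a constant $\eta$ fixed in Lemma C.2, let

$$\Psi(y)=\eta\sum_j\ell_j\Big(\sqrt{1+\|x_j\|^2}-1\Big).$$

The *weight* $w_v(y)$ of a vertex $v$ is a product along the path from the root to $v$. At a node $I$ of height $j$, a left turn contributes $\phi(x_j)$ and a right turn contributes $\chi_{k_I}(x_j)$. Since $\phi\chi_k=0$, the vertices of positive weight lie on a single path.

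Let $I^-$ be the rightmost leaf of the left subtree of $I$. Unrolling (2) gives

$$\Phi=\sum_IT_I,\qquad T_I=\ell_jw_{I^-}\,(2+\langle x_j,k_I\rangle)+w_I\,(A_j\zeta_{k_I}+\ell_j\gamma_{k_I}). \tag{3}$$

The shape of the tree gives the following property.

**(P)** If $I$ has height $j$, the parent of $I^-$ has height at least $\max\{1,j-2\}$. If $j>2a$, that parent is tall.

### Basic Lemmas

**Lemma C.1 (Size and smoothness).** The following bounds hold, even if some keys are replaced by zero.

1. At height $j$, $0\le\Phi_I\le M_j\le C2^{j/2}$.
2. At height $j$, $|T_I|\le C2^{j/2}$ and $\|\nabla_{y_l}T_I\|\le C2^{j/2}/\ell_l$ for every $l$. The same holds for the terms obtained by unrolling any subtree.
3. The gradients of $\Phi$ and $\Psi$ have norm at most $C2^{(a+b)/3}$. Their derivatives of orders $2,\dots,p+1$ have norm at most $C$.
4. For a cell $\Gamma$ and $k\le2$, $\|D^kw_\Gamma\|\le C2^{-ak}$.

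*Proof.* For $\|x_j\|\le2$, the bracket in (2) lies in $[0,A_j]$ by induction. Since $\phi+\zeta_k\le1$, we get $0\le\Phi_I\le A_j+\sup\Phi_{I_1}+\ell_j\le M_j$. The recursion gives $M_j\le5\sum_{l\le j}\ell_l2^{(j-l+1)/2}\le C2^{j/2}$.

Each of the two parts of $T_I$ is a product with one factor per register. One factor has size at most $C2^{j/2}$, and the others are gates. Each differentiation of the factor in register $l$ multiplies its bound by $C/\ell_l$. This proves item 2.

By (P), only registers $l\ge j-2$ occur in $T_I$. Leibniz's rule therefore gives

$$\|D^kT_I\|\le C2^{j/2}\Big(\sum_{l\ge j-2}\ell_l^{-1}\Big)^k\le C2^{j/2-kj/3}.$$

At each point, at most one node of each height contributes. Summing over $j$ proves item 3 for $\Phi$. For $\Psi$, it follows by differentiating each register separately. Item 4 follows from Leibniz's rule and $\sum_{l>2a}\ell_l^{-1}\le C2^{-a}$. ∎

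**Lemma C.2 (Stationary points reveal the last key).** There are constants $0<\delta<\eta/2$, depending only on $p$, such that $\|\nabla(\Phi-\Psi)(y)\|\le\delta$ implies that $y$ hits the root.

*Proof.* We prove the following statement by induction on the height $j$ of $I$:

> If $\omega\ge0$ and $\|\nabla_{y_l}(\Phi_I+\omega\lambda_I-\Psi)(y)\|\le\delta$ for all $l\le j$, then $\lambda_I(y)=1$.

The lemma is the case of the root with $\omega=0$. Leaves are immediate.

For a node, write $x=x_j$ and $k=k_I$, with $\varrho,u$ as above. Let $P$ be the bracket in (2), and let $R=\Phi_{I_1}+\omega\lambda_{I_1}\ge0$. For $\varrho>0$, the gradient in $y_j$ equals $D_1x/\varrho+D_2(k-ux/\varrho)$, where

$$D_1=\frac{\psi'(\varrho-1)(A_j\psi_1-P)+\psi'(\varrho-2)\psi_1R}{\ell_j}+\phi\lambda_{I_0}u+\psi_3'\psi_2-\frac{\eta\varrho}{\sqrt{1+\varrho^2}},$$

$$D_2\ge\phi\lambda_{I_0}+\psi_3\psi_2'/\varrho.$$

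The terms omitted from $D_2$ are nonnegative multiples of $\psi_1'$. The hypothesis gives $|D_1|\le\delta$ and $D_2\sqrt{1-u^2}\le\delta$.

Fix $\eta\le1/4$ such that $\psi_3'\psi_2\ge2\eta$ for $\varrho\in[1,3]$ and $u\ge15/16$. Then take $\delta$ sufficiently small relative to $\eta$.

*Case $\varrho<1$.* Here $\phi=1$ and $\chi_k=\zeta_k=0$ near $x$. The induction hypothesis applies to $I_0$ with coefficient $\ell_j(2+\langle x,k\rangle)\ge0$, so $\lambda_{I_0}=1$. Since $\langle\nabla\gamma_k,k\rangle\ge0$, the derivative in $y_j$ along $k$ is at least $1-\eta>\delta$. This is a contradiction.

*Case $\varrho\ge7/2$.* Only the last term of $D_1$ remains, so $D_1\le-\eta/2$. This is a contradiction.

*Case $1\le\varrho<7/2$.* Here $\psi_3/\varrho\ge c$. Recall that $0\le P\le A_j$ wherever $\psi'(\varrho-1)\ne0$.

- If $u<0$, then $\psi_1=\psi_2=0$ and $D_1\le-\eta/2$.
- If $0\le u\le15/16$, then $\sqrt{1-u^2}\ge1/3$, so $\phi\lambda_{I_0}+c\psi_2'\le3\delta$. For $u\ge7/8$ this is impossible, because $\psi_2'\ge c$. For $u<7/8$ we have $\psi_1=0$ and $\psi_2\le\psi_2'$, so $D_1\le C\delta-\eta/2<-\delta$.
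- If $u>15/16$ and $\varrho\le3$, then $\psi_1=1$ and $D_1\ge\psi_3'\psi_2-\eta\ge\eta$.

The only remaining possibility is $u>15/16$ and $\varrho>3$. There $\phi=0$ and $\chi_k=1$, so $\Phi_I+\omega\lambda_I$ equals $R$ plus a function of $y_j$. The induction hypothesis for $I_1$ gives $\lambda_I=\lambda_{I_1}=1$. ∎

### The Hard MDP

We may assume $n\le\epsilon^{-4}$. Let $C_1$ be a large constant and $c_1$ a small one. Put

$$\epsilon_1=8\epsilon/\delta,\qquad h=C_1\epsilon^{1/p}.$$

Choose $b$ minimal and then $a$ maximal subject to

$$2^b\ge4(S+1/\epsilon),\qquad2^{a+b}\le c_1/(\epsilon h). \tag{4}$$

Set $r=2^ah$ and $\sigma=c_1r/\epsilon$. In the stated range of $S$,

$$r\asymp(1+\epsilon S)^{-1},\qquad r\le1,\qquad2^a\ge c\,\epsilon^{-1/(2p)}. \tag{5}$$

The dimension is $d=\sum_jd_j=O(\log^2(1/\epsilon))$.

The state is uniform on $\{\pm1,\dots,\pm Q\}$, where $Q=\lceil100\epsilon^{-8}\rceil$. For each positive state $s$ and each cell $\Gamma$, define

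$$Z^s_\Gamma(y)=\sigma2^a\sum_{j\le2a}2^{-j/6}\sum_{l\le d_j}\Big(\xi_{jl}\sin\frac{y_{jl}}{2^a}+\xi'_{jl}\cos\frac{y_{jl}}{2^a}\Big),\qquad Z_\Gamma^{-s}=-Z_\Gamma^s.$$

All coefficients $\xi_{jl},\xi'_{jl}$ are drawn independently, also across positive states and cells, from the density $\cos^2(\pi t/2)$ on $[-1,1]$. They are then fixed as part of the instance.

Let $\operatorname{sat}:[0,\infty)\to[0,3/4]$ be smooth and nondecreasing, equal to the identity on $[0,1/2]$, and eventually constant. With $y=\theta/h$, put

$$f(\theta,s)=\epsilon_1h\Big[\Phi(y)+\sum_\Gamma w_\Gamma(y)Z_\Gamma^s(y)\Big]-\operatorname{sat}\big(\epsilon_1h\Psi(y)\big). \tag{6}$$

The horizon is one. The actions are $0$ and $1$, and the reward equals the action. The policy is $\pi_\theta(1|s)=1/2+f(\theta,s)/4$, and $\theta_0=0$.

**Lemma C.3.** Every such instance satisfies Assumptions 4.1–4.3 with all constants equal to one. If $\theta$ is an $\epsilon$-solution, then $\theta/h$ hits the root.

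*Proof.* By Lemma C.1, $0\le\epsilon_1h\Phi\le Cc_1\le1/8$. As functions of $\theta$, both $\epsilon_1h\Phi$ and $\epsilon_1h\Psi$ have gradient $O(\epsilon^{1/3})$. Their derivatives of orders $2,\dots,p+1$ are at most $C\epsilon h^{-p}=CC_1^{-p}$. By the chain rule, the derivatives of the saturated term are also as small as we wish.

For $k\le2$ we have $\|D^kZ_\Gamma^s\|\le C\sigma2^{a(1-k)}$. At most one cell has positive weight. By Lemma C.1(4), the $k$-th derivative in $\theta$ of the noise term is therefore at most

$$C\epsilon\sigma r^{1-k}=Cc_1r^{2-k}.$$

We may thus arrange that $-7/8\le f\le1/4$ and $\|\nabla f\|,\|\nabla^2f\|\le1/2$. Both action probabilities are then at least $1/4$, which gives $G=F=V=1$. The variance of an importance weight is at most $(9/32)^2/(3/16)<1$.

The noise cancels between $s$ and $-s$, so

$$J=\tfrac12+\tfrac14\big[\epsilon_1h\Phi-\operatorname{sat}(\epsilon_1h\Psi)\big].$$

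This gives $L_p=1$ and $J(0)\ge1/2$. If $\epsilon_1h\Psi\ge1/2$, then $J\le1/2-3/32$, which violates (1). At an $\epsilon$-solution the saturation is therefore inactive, and $\|\nabla(\Phi-\Psi)\|\le4\epsilon/\epsilon_1=\delta/2$. Lemma C.2 applies. ∎

### Ancillary Lemmas

Fix a link $i$, and let $\Gamma$ be its cell. The *erased instance* replaces $k_I$ by zero for all $I\succeq i$. We mark its functions with a superscript $0$.

Let $\mathcal P_i$ be the set of nodes on the path from the root to $i$, including $i$. This path turns right only at nodes $\prec i$, so its weights do not depend on the erased keys. Define the *charge*

$$q_i(y)=\sum_{I\in\mathcal P_i}2^{-\operatorname{height}(I)}\,\mathbf 1\{w_I(y)>0\}.$$

A subtree of height $j$ contains at most $2^{j/2}$ links, and at most one node of each height has positive weight. Hence

$$\sum_iq_i(y)\le\sum_{j\ge1}2^{-j/2}\le3. \tag{7}$$

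Call $y$ *safe* if it hits no tall node $\succeq i$.

**Lemma C.4 (Effect of erasing).**

1. Suppose $y$ is safe and $w_\Gamma(y)=0$. Then the jets of $J$ and $f(\cdot,s)$ at $\theta=hy$ agree in the two instances and do not involve $Z_\Gamma^s$.
2. Suppose $y$ is safe and $w_\Gamma(y)>0$. Then the jet of $f(\cdot,s)$ is the same function, in both instances, of the jet of $\Phi_\Gamma+Z_\Gamma^s$ (respectively $\Phi^0_\Gamma+Z_\Gamma^s$).
3. In case 2, let $\Delta(y)=\int(\sqrt{dP}-\sqrt{dP^0})^2$, where $P$ and $P^0$ are the laws of these last two jets under fresh noise coefficients. Set $\Delta(y)=0$ in all other cases. For fixed $y$ and fixed keys $\prec i$,
$$\mathbb E_{(k_I)_{I\succeq i}}\,\Delta(y)\le Cq_i(y)/\sigma^2.$$

*Proof.* Call a node *exposed* if it has positive weight in the true instance and $y$ hits it. Let $j^*$ be the largest height of an exposed node $\succeq i$, with $j^*=0$ if there is none. For safe $y$ we have $j^*<2a$.

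*The highest exposed node $I\succeq i$ lies in $\mathcal P_i$.* Otherwise, the lowest common ancestor of $i$ and $I$ has $i$ on its left and $I$ on its right. That ancestor is $\succ i$, and $w_I>0$ makes it exposed. It is higher than $I$, a contradiction.

*Weights above $j^*$ agree.* Let $v$ be a vertex whose proper ancestors all have height above $j^*$. If the path to $v$ never turns right at a node $\succeq i$, then $w_v=w_v^0$ identically. If it does, then $w_v^0=0$ identically. Moreover, $w_v$ has zero jet at $y$, because $w_v(y)>0$ would expose that node.

*Terms above $j^*$ agree.* Let $I\ne i$, and suppose the parent of $I^-$ has height above $j^*$. We claim that $T_I$ and $T_I^0$ have the same jet at $y$. For $I\prec i$, the key is unchanged and the weights agree. For $I\succ i$, the path to $I^-$ turns right at the predecessor of $I$, which is $\succeq i$. So the first part of (3) has zero jet in both instances. The second part also has zero jet, because $I$ is not exposed.

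If $y$ is safe and $w_\Gamma(y)=0$, then no node of $\mathcal P_i$ below $\Gamma$ has positive weight, so $j^*=0$. All terms with $I\ne i$ and all cell weights agree, and $T_i$ has zero jet in both instances. This proves item 1.

If $y$ is safe and $w_\Gamma(y)>0$, all other cells have weight zero. By (P), the terms of height above $2a$ agree. The remaining terms and the noise sum to $w_\Gamma(\Phi_\Gamma+Z_\Gamma^s)$. This proves item 2.

For item 3, let $D=\Phi_\Gamma-\Phi_\Gamma^0$. By (P), only terms of height at most $j^*+2$ contribute to its jet. Lemma C.1(2) gives

$$|D(y)|\le C2^{j^*/2},\qquad\|\nabla_{y_j}D(y)\|\le C2^{j^*/2-j/3}.$$

If $j^*=0$ and $w_i(y)=0$, the jet is zero.

We reproduce this jet by shifting the noise coefficients. Write $t_{jl}=y_{jl}/2^a$. Shift each pair $(\xi_{jl},\xi'_{jl})$ by

$$\sigma^{-1}2^{j/6}\,\partial_{jl}D\cdot(\cos t_{jl},-\sin t_{jl}).$$

This adds $\nabla D$ to the gradient of $Z_\Gamma^s$ at $y$ and preserves its value. Shift the first pair additionally by $\sigma^{-1}2^{1/6-a}D\cdot(\sin t_{11},\cos t_{11})$. This adds $D$ to the value and preserves the gradient. The total shift $z$ satisfies $\|z\|^2\le C2^{j^*}/\sigma^2$.

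Let $\varphi$ be the square root of the joint density of the coefficients. Its partial derivatives are orthogonal in $L^2$, each with squared norm $\pi^2/4$. Thus $\|\varphi(\cdot-z)-\varphi\|_2^2\le\pi^2\|z\|^2/4$. By data processing, the same bound holds for $\Delta(y)$.

Finally, $j^*=j>0$ requires that the node of height $j$ in $\mathcal P_i$ has positive weight, is $\succeq i$, and is hit. The hit has probability at most $2^{-7pj}\le4^{-j}$. Summing $2^j4^{-j}$ over these nodes, and adding $\mathbf 1\{w_i>0\}$ for the case $j^*=0$, proves item 3. ∎

We now draw the instance at random and run the method. We condition throughout on the event that the $n$ sampled states have distinct absolute values. This event has probability at least $0.995$ and is independent of the instance. Given the states, the episodes then have independent noise coefficients. The conditional success probability is at least $0.66$.

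Let $y_t$ be the parameter chosen for episode $t$, divided by $h$. For a small constant $\kappa>0$, call the link $i$ *paid* if some snapshot has $w_\Gamma>0$, or if $\sum_tq_i(y_t)>\kappa\sigma^2$.

**Lemma C.5.** Every link is paid with probability at least $1/2$.

*Proof.* Halt the run just before any operation that would make $i$ paid. This rule does not depend on the erased keys. Let $E$ be the event that every point submitted in the halted run is safe. The submitted points are the episode parameters, the snapshots, and the output if there is one. Write $\mathbb P$ and $\mathbb P^0$ for the laws in the true and erased instances. In both, safety refers to the true keys.

Under $\mathbb P^0$, the run is independent of the keys $\succeq i$. By a union bound and (5),

$$\mathbb P^0(E^c)\le(n+S+1)\cdot3\cdot2^b\cdot2^{-14pa}\le C\epsilon^{-4-3/2+7}\le0.01.$$

Now condition on all keys, the states, the noise of all cells other than $\Gamma$, and the random seeds used by the method and for drawing actions. Consider the run until it halts or submits an unsafe point. By Lemma C.4(1–2), it is determined by the jets of $\Phi_\Gamma+Z_\Gamma^{s_t}$ at those episodes with $w_\Gamma(y_t)>0$, through the same map in both instances. Snapshots reveal nothing further about this noise, even for past episodes, since they have $w_\Gamma=0$.

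Let $L_t$ be the conditional likelihood ratio of the jet at episode $t$, true against erased, using the absolutely continuous part. Let $\Delta_t=\Delta(y_t)$. Set $L_t=1$ and $\Delta_t=0$ if $w_\Gamma(y_t)=0$, if the run has ended, or if an unsafe point has been submitted. Then $X_t=\sqrt{L_t}-1$ satisfies

$$\mathbb E^0[X_t\mid\text{past}]=-\Delta_t/2,\qquad\mathbb E^0[X_t^2\mid\text{past}]\le\Delta_t.$$

Remove the conditioning. Since the erased run is independent of the keys $\succeq i$, Lemma C.4(3) and the halting rule give

$$\mathbb E^0\sum_t\Delta_t\le C\sigma^{-2}\,\mathbb E^0\sum_tq_i(y_t)\le C\kappa.$$

Apply Markov's inequality to $\sum_t X_t^2$ and $\sum_t\Delta_t$, and Chebyshev's inequality to the martingale $\sum_t(X_t+\Delta_t/2)$. With probability at least $1-C\kappa$, we have $\sum_tX_t^2\le0.01$ and $\sum_tX_t\ge-0.01$. On this event,

$$\log\prod_tL_t\ge2\sum_t(X_t-X_t^2)\ge-0.04.$$

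For small $\kappa$, it follows that

$$\mathbb P(E)\ge\mathbb E^0\Big[\mathbf 1_E\prod_tL_t\Big]\ge e^{-0.04}(0.99-C\kappa)\ge0.9.$$

A successful output hits the root, so it is unsafe. On $E$, success therefore implies that the run was halted, which means that $i$ is paid. This has probability at least $0.66-0.1>1/2$. ∎

### Main Theorem

**Proof of Theorem 4.4(b).** There are $2^{a+b-1}$ links. By Lemma C.5, at least half are paid in expectation.

A snapshot gives positive weight to at most one cell, so it pays for at most $2^{a-1}$ links. By (7), the episodes pay for at most $3n/(\kappa\sigma^2)$ links. Hence

$$2^{a+b-2}\le S\,2^{a-1}+\frac{3n}{\kappa\sigma^2}.$$

Since $S\le2^b/4$, equations (4) and (5) give

$$n\ge c\,\sigma^22^{a+b}\ge c\,\frac{r^2}{\epsilon^2}\cdot\frac1{\epsilon h}\ge c\,\frac{\epsilon^{-3-1/p}}{(1+\epsilon S)^2}.\qquad∎$$

## D Applicability to Arbitrary Stationary Points

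The saturation in (6) creates distant stationary points of low performance. To prove Theorem 4.6, we replace it by a periodic function and hide a copy of the landscape at each of its critical points.

**Construction.** In (4), replace the second constraint by $2^{a+b}\le c_1/(\epsilon h\log^2(1/\epsilon))$. Define $r$ and $\sigma$ as before. Let $d=\sum_jd_j$, which tends to infinity and is $O(\log^2(1/\epsilon))$.

Let $\tilde f(\theta',s)$ be (6) with $\operatorname{sat}$ replaced by the identity. Its mean over $s$ is $\bar f(\theta')=\epsilon_1h(\Phi-\Psi)(\theta'/h)$. Put $\rho=1/(d^2\epsilon)$ and

$$F_0(\theta)=\frac1{4d}\sum_{l=1}^{2d}\cos(\theta_l/\rho),\qquad\theta\in\mathbb R^{2d}.$$

At each $z\in(\pi\rho\mathbb Z)^{2d}$, at least $d$ of the cosines have a common value $\varsigma_z\in\{\pm1\}$. Let $\Pi_z$ select $d$ such coordinates. Define

$$f(\theta,s)=F_0(\theta)+\sum_z\varsigma_z\Big[1-\psi\Big(\frac{2\|\theta-z\|}\rho-1\Big)\Big]\tilde f\big(\Pi_z(\theta-z),s\big),$$

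and again let $\pi_\theta(1|s)=1/2+f/4$. The summands are supported on disjoint balls of radius $\rho$.

**Size.** Every gate satisfies $\|x\|\,\|\nabla\text{gate}(x)\|\le C$, and register $j$ occurs only in terms of height at most $j+2$. Hence $\|y_j\|\,\|\nabla_{y_j}\Phi\|\le C2^{j/2}$. For $\|\theta'\|\le\rho$, with registers $\theta'_j$, this gives

$$|\bar f(\theta')|+\sum_j\|\theta'_j\|\,\|\nabla_j\bar f(\theta')\|\le C\epsilon h2^{a+b}+C\epsilon\rho\sqrt d\le\frac{Cc_1}d \tag{8}$$

for small $\epsilon$. Thus $|f|\le3/4$. The derivatives of $F_0$ and of the cutoffs tend to zero with $\epsilon$, so the assumptions hold as in Lemma C.3.

**Stationary points.** Let $z$ be a lattice point nearest to $\theta$, and put $\theta'=\Pi_z(\theta-z)$.

Suppose first that $\|\theta-z\|\ge\rho/2$. Then $\|\nabla F_0\|\ge c/(d\rho)$. The block of $\nabla F_0$ in register $j$ has norm at most $\|\theta'_j\|/(4d\rho^2)$. By (8), the inner product of $\nabla F_0$ with the gradient of the mean summand has absolute value at most

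$$\frac{Cc_1\|\nabla F_0\|}{d\rho}+\frac{Cc_1}{d^2\rho^2}\le\frac12\|\nabla F_0\|^2$$

for small $c_1$. Therefore $4\|\nabla J\|\ge\|\nabla F_0\|/2\ge cd\epsilon>4\epsilon$, and $\theta$ is not $\epsilon$-stationary.

Suppose instead that $\|\theta-z\|<\rho/2$ and $\|\nabla J(\theta)\|\le\epsilon$. In the selected coordinates,

$$\Big\|\nabla\Big[\bar f(\theta')+\frac1{4d}\sum_{l=1}^d\cos(\theta'_l/\rho)\Big]\Big\|\le4\epsilon=\frac{\epsilon_1\delta}2.$$

The cosine term has nonpositive radial derivative in every register. If some $\|x_j\|\ge7/2$, then $\Phi$ is radially constant in that register, and the total radial derivative is at most $-\epsilon_1\eta/2$. This is impossible. Hence

$$\|\theta'\|\le Ch\,\ell_{2(a+b)}=Cr2^{2b/3}\le C\epsilon^{-2/3},$$

where we used $2^b\le1/(\epsilon r)$ and $r\le1$. The gradient of the cosine term is then $O(d^3\epsilon^{4/3})=o(\epsilon)$. It follows that $\|\nabla(\Phi-\Psi)(\theta'/h)\|\le\delta$, so $\theta'/h$ hits the root.

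**Information.** Associate with each $\theta$ the point $y=\theta'/h$, breaking ties for $z$ by a fixed rule. The jets of $f(\cdot,s)$ and $J$ at $\theta$ are known functions of the jets of $\tilde f(\cdot,s)$ and $\bar f$ at $\theta'$. Lemmas C.4 and C.5 therefore apply to these points. The union bound in Lemma C.5 changes only by a power of $\log(1/\epsilon)$ and still tends to zero.

We again obtain $n\ge c\sigma^22^{a+b}$. Both $\sigma$ and $2^{a+b}$ have decreased by a factor of order $\log^2(1/\epsilon)$, so $n=\Omega(n^*/\log^6(1/\epsilon))$. The lower bound for full-batch snapshots follows as in the proof of Corollary 4.5. ∎
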